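\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{On the convergence of pole-swapping algorithms\\ in the presence of roundoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camps, Mach, Vandebril, and Watkins showed, in exact arithmetic and under a genericity assumption, that pole-swapping algorithms perform rational subspace iteration. This theory is extended to floating-point arithmetic and supplied with a guarantee of convergence. First, a swapping procedure is given for which the computed moves perform subspace iteration with exactly the intended shifts and poles, each factor being evaluated at a nearby pencil. Second, a deterministic shift strategy with early deflation is shown to reduce any $n\times n$ pencil, regular or singular, to generalized Schur form with at most $4n$ shifts. The backward error is $O(n^2u)$, where $u$ is the unit roundoff and $n^2u$ is assumed small. The moves cost $O(n^3)$ flops, all in working precision. Shifts and deflations come from a window of order $O(\log^2(1/u))$, which is handled in multiple precision at a total cost of $n^2\,\mathrm{polylog}(1/u)$ bit operations. The constant in the window size is very large, so the second result is a worst-case guarantee and not a practical method.
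\end{abstract}

\noindent\textbf{Key words.} eigenvalue, QZ algorithm, pole swapping, global convergence, backward stability

\noindent\textbf{AMS subject classifications.} 65F15, 65G50, 15A22

\section{Introduction}

Dense generalized eigenvalue problems $A-\lambda B$ are usually solved by the QZ algorithm \cite{MS}. Experience says that it needs a few shifts per eigenvalue, hence $O(n^3)$ flops, and that its backward error is a modest multiple of the unit roundoff $u$. The backward error analysis is classical, but it is conditional on the number of iterations.

QZ is one of the pole-swapping algorithms \cite{CMV,CMVW}. The main theorem of Camps, Mach, Vandebril, and Watkins \cite[Theorem~5.2]{CMVW} covers all of them: any sequence of moves effects nested subspace iterations, driven by rational functions that can be read off from the swaps. The theorem assumes exact arithmetic, a regular and proper pencil, and shifts and poles that are not eigenvalues. It does not say whether the iteration converges or how to choose the shifts.

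In this paper we address both limitations. Theorem~\ref{thm:action} is a floating-point version of that theorem with no genericity assumption. Theorem~\ref{thm:main}, our main result, says that a pole-swapping algorithm whose moves are all done in working precision triangularizes every pencil with at most $4n$ shifts. Only the work connected with a deflation window, whose size does not depend on $n$, uses extra precision.

The closest guarantees that we know concern a single matrix. Banks, Garza-Vargas, and Srivastava \cite{BGS1,BGS2} proved rapid convergence of shifted QR under bounds on the eigenvector condition number and, in finite precision, the eigenvalue gap. A random perturbation enforces these bounds, and both the number of shifts per eigenvalue and the number of bits are then polylogarithmic. Colbrook \cite{Col2} obtains a Schur form with backward error $\epsilon$ by a randomized divide-and-conquer method, using $O(n^3\log^2(n/\epsilon))$ operations on numbers of $O(\log(n/\epsilon))$ bits. Our algorithm is deterministic and applies to pencils. Its cubic term has no logarithmic factor and needs only $\log_2(n^2/\epsilon)+O(1)$ bits.

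The convergence proof survives roundoff because it uses almost nothing about a sweep. It needs only that the shifts arrive at the window as poles; the other entries that arrive with them can be anything. We therefore begin with a swap that delivers poles intact.

\section{Hessenberg pairs and moves}\label{sec:moves}

We use the standard model of floating-point arithmetic, without overflow or underflow \cite{Hig}. Constants in $O(\cdot)$ are absolute. The symbol $\|\cdot\|$ denotes the 2-norm, and perturbations are measured in the Frobenius norm. We take $A$ and $B$ to be nonzero and scale them separately, by powers of two, so that their Frobenius norms lie in $[1/4,1]$. Our hypotheses on $u$ will keep the sum of all perturbations below $1/4$.

For $\sigma\in\C$ let $\omega(\sigma)=(1+|\sigma|^2)^{1/2}$ and $(\alpha_\sigma,\beta_\sigma)=(\sigma,1)/\omega(\sigma)$. Let $(\alpha_\infty,\beta_\infty)=(1,0)$. Define
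\begin{align*}
P(\sigma)&=\beta_\sigma A-\alpha_\sigma B, & R(\sigma)&=\bar\alpha_\sigma A+\beta_\sigma B,\\
[\sigma,\tau]&=\alpha_\sigma\beta_\tau-\alpha_\tau\beta_\sigma, & \langle\sigma,\tau\rangle&=\bar\alpha_\sigma\alpha_\tau+\beta_\sigma\beta_\tau .
\end{align*}
Then $\|P(\sigma)\|,\|R(\sigma)\|\le2$ throughout. The number $|[\sigma,\tau]|$ is the chordal distance, and $|[\sigma,\tau]|^2+|\langle\sigma,\tau\rangle|^2=1$. We have
\begin{gather}
A=\beta_\sigma P(\sigma)+\alpha_\sigma R(\sigma),\qquad B=\beta_\sigma R(\sigma)-\bar\alpha_\sigma P(\sigma),\label{eq:AB}\\
P(\tau)=\langle\sigma,\tau\rangle P(\sigma)+[\sigma,\tau]R(\sigma).\label{eq:PR}
\end{gather}

In a \emph{Hessenberg pair} both matrices are upper Hessenberg, and the \emph{poles} are $\sigma_j=a_{j+1,j}/b_{j+1,j}$. We do not store the subdiagonal entries. We store each pole, as a floating-point number or $\infty$, together with a \emph{weight} $\eta_j$:
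\[
(a_{j+1,j},\,b_{j+1,j})=\eta_j\,(\alpha_{\sigma_j},\beta_{\sigma_j}).
\]
A weight of modulus less than $u$ is always replaced by $u$. We call such a pair a \emph{stored pair}. Any Hessenberg pair of floating-point matrices becomes one after a change of $O(u)$ in each subdiagonal entry.

\subsection*{The moves}

As in \cite{CMVW}, a move at position $j$ is an equivalence $Q_j^*(A-\lambda B)Z_{j-1}$. The unitary \emph{cores} $Q_j$ and $Z_{j-1}$ act on rows $j,j+1$ and columns $j-1,j$, with $Z_0=Q_n=I$. For $1<j<n$ the move interchanges $\sigma=\sigma_{j-1}$ and $\tau=\sigma_j$ (type II). For $j=1$ it replaces $\tau=\sigma_1$ by a new pole $\sigma$, and for $j=n$ it replaces $\sigma=\sigma_{n-1}$ by a new pole $\tau$ (type I). In each case $\sigma$ travels down and $\tau$ travels up. If $\sigma=\tau$ we do nothing.

Otherwise we compute $p=P(\sigma)_{jj}$ and $r=R(\sigma)_{jj}$, and from them
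\begin{equation}\label{eq:swap}
p'=\langle\sigma,\tau\rangle p+[\sigma,\tau]r,\qquad
x=\begin{bmatrix}p'\\-\eta_{j-1}[\sigma,\tau]\end{bmatrix},\qquad
y=\begin{bmatrix}p\\-\eta_j[\sigma,\tau]\end{bmatrix}.
\end{equation}
The active parts of $Z_{j-1}$ and $Q_j$ are the unitary matrices of determinant one with first columns $x/\|x\|$ and $y/\|y\|$. (Only $y$ is used when $j=1$, and only $x$ when $j=n$.) We apply the cores to get the entries on and above the diagonal, record the poles in their new places, and set
\begin{equation}\label{eq:weights}
\hat\eta_{j-1}=\eta_{j-1}\|y\|/\|x\|,\qquad \hat\eta_j=\eta_j\|x\|/\|y\|.
\end{equation}
For $j=1$ we set $\hat\eta_1=\eta_1p'/\|y\|$ instead, and for $j=n$ we set $\hat\eta_{n-1}=\eta_{n-1}p/\|x\|$.

These formulas are correct in exact arithmetic. By \eqref{eq:PR}, $p'=P(\tau)_{jj}$. Thus the blocks of $P(\tau)$ and $P(\sigma)$ in rows $j,j+1$ and columns $j-1,j$ are
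\[
\begin{bmatrix}\eta_{j-1}[\sigma,\tau]&p'\\0&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&p\\0&-\eta_j[\sigma,\tau]\end{bmatrix}.
\]
They map $x$ to $0$ and to $-\eta_{j-1}[\sigma,\tau]\,y$. So the new block is triangular, and its first diagonal entry has pole $\tau$ and weight $\hat\eta_{j-1}$. The second diagonal entry follows from the invariance of the determinant. For type I only the last column or the first row of the block is present, and direct multiplication gives the stated weights.

\begin{lemma}\label{lem:move}
Let a move at position $j$ be applied to a stored pair in floating-point arithmetic. The entries $a_{jj}$ and $b_{jj}$ can be changed by $O(u)$ so that the cores and the result of the exact move on the changed pair are within $O(u)$ of the computed ones. The exact and computed results have identical poles.
\end{lemma}

\begin{proof}
We obtain $\langle\sigma,\tau\rangle$ with absolute error $O(u)$. We obtain $[\sigma,\tau]$ with relative error $O(u)$, since it equals $(\sigma-\tau)\beta_\sigma\beta_\tau$, or $\beta_\tau$ or $-\beta_\sigma$ if one pole is infinite. The computed $\tilde p$ and $\tilde r$ have absolute errors $O(u)$. We claim that the computed $p'$ is
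\begin{equation}\label{eq:pprime}
(1+\epsilon)\bigl(\langle\sigma,\tau\rangle\tilde p+[\sigma,\tau]\check r\bigr),\qquad \epsilon=O(u),\quad \check r=r+O(u).
\end{equation}
If $|\langle\sigma,\tau\rangle|\ge1/2$, both terms of $p'$ are formed with relative errors $O(u)$. We take the error of the first as $\epsilon$ and absorb the rest in $\check r$. Otherwise $|[\sigma,\tau]|>1/2$, and the whole absolute error can be absorbed in $\check r$.

The map $(a_{jj},b_{jj})\mapsto(p,r)$ is unitary, so $(\tilde p,\check r)$ comes from a change of $O(u)$ in $(a_{jj},b_{jj})$. By \eqref{eq:pprime}, each component of the computed $x$ and $y$ agrees to relative error $O(u)$ with its exact value for the changed pair. Hence the cores have errors $O(u)$, and the new weights, which are $O(1)$, have relative errors $O(u)$. Applying the cores and resetting tiny weights add errors $O(u)$. The poles are merely copied.
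\end{proof}

\begin{remark}
Up to scaling, $x$ and $y$ are the vectors of the first exact method in \cite[\S8]{CMVW}, whose direct use is discouraged there. Here it is safe, because $p'$ is computed from $p$ and $r$, and $[\sigma,\tau]$ from stored poles. The bounds in \cite{CMVW} are relative to the $2\times2$ blocks, and in that respect finer than ours, but they do not control the drift of a shift over many swaps.
\end{remark}

\section{Convergence theory}

Let $\E_k=\spn\{e_1,\dots,e_k\}$. We first describe the action of an arbitrary sequence of computed moves.

\begin{theorem}\label{thm:action}
Apply $N$ moves to a stored pair $(A,B)$ in floating-point arithmetic, where $Nu$ is below a small absolute constant. Suppose that move $i$ sends $\sigma^{(i)}$ down and $\tau^{(i)}$ up. Then there are unitary $Q$ and $Z$ within $O(Nu)$ of the products of the computed cores, and pairs $(A_i,B_i)$ within $O(Nu)$ of $(A,B)$, with the following properties. The computed pair is within $O(Nu)$ of $Q^*(A,B)Z$. The matrices
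\[
G_i=P_i(\sigma^{(i)})P_i(\tau^{(i)})^{-1},\qquad H_i=P_i(\tau^{(i)})^{-1}P_i(\sigma^{(i)}),
\]
where $P_i(\sigma)=\beta_\sigma A_i-\alpha_\sigma B_i$, exist. If $i_1<\dots<i_\mu$ are the moves at position $k$, then
\[
Q\E_k=G_{i_\mu}\cdots G_{i_1}\E_k\quad(k<n),\qquad
Z\E_{k-1}=H_{i_\mu}\cdots H_{i_1}\E_{k-1}\quad(k>1).
\]
\end{theorem}

When every $(A_i,B_i)$ equals $(A,B)$, these products are, up to scalars, the rational functions of \cite[Theorem~5.2]{CMVW}. Roundoff thus changes the matrices slightly from factor to factor, and leaves the zeros and poles of the functions alone.

\begin{proof}
Consider move $i$, at position $j$, and take the changed pair of Lemma~\ref{lem:move}. Adding arbitrarily small multiples of $I$ to its two matrices, we make $P(\sigma)$ and $P(\tau)$ nonsingular. This keeps the poles. It also keeps the conclusion of the lemma, because $x,y\ne0$ and the cores depend continuously on the data. Let $Q_j$ and $Z_{j-1}$ be the exact cores for this pair.

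If $\zeta$ is the $k$th pole of a Hessenberg pair, then $P(\zeta)\E_k\subseteq\E_k$. Use this before and after the move, noting that $Z_{j-1}\E_j=\E_j$ and $Q_j\E_{j-1}=\E_{j-1}$:
\begin{align*}
P(\tau)\E_j&=\E_j, & P(\sigma)\E_j&=Q_j\E_j &&(j<n),\\
P(\sigma)\E_{j-1}&=\E_{j-1}, & P(\tau)Z_{j-1}\E_{j-1}&=\E_{j-1} &&(j>1).
\end{align*}
Hence $Q_j\E_j=P(\sigma)P(\tau)^{-1}\E_j$ and $Z_{j-1}\E_{j-1}=P(\tau)^{-1}P(\sigma)\E_{j-1}$.

Let $Q'$ and $Z'$ be the products of the exact cores of the earlier moves. Obtain $(A_i,B_i)$ by multiplying the changed pair by $Q'$ on the left and $Z'^*$ on the right. Then $Q'Q_j\E_j=G_iQ'\E_j$ and $Z'Z_{j-1}\E_{j-1}=H_iZ'\E_{j-1}$, while the two cores leave all other $\E_k$ invariant. The formulas follow by induction. The errors of the individual moves add up, as the Frobenius norm is unitarily invariant.
\end{proof}

Our main theorem says that the moves can be chosen so as to converge.

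\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and a deterministic pole-swapping algorithm with early deflation such that the following holds. Let $A,B\in\C^{n\times n}$ be any nonzero floating-point matrices, and let $n^2u\le c$.
\begin{enumerate}
\item[(i)] After the usual reduction to Hessenberg-triangular form, the algorithm terminates having used at most $4n$ shifts and $4n^2$ moves. The reduction and the moves are done in working precision and cost $O(n^3)$ flops.
\item[(ii)] The remaining work consists of operations on blocks of order at most $C\log^2(1/u)$ and the application of the resulting transformations. It is done in multiple precision and costs $n^2(\log(1/u))^{O(1)}$ bit operations.
\item[(iii)] The algorithm returns upper triangular $\hat A,\hat B$ and matrices within $Cn^2u$ of unitary matrices $Q,Z$ for which
\[
\|A-Q\hat AZ^*\|_F\le Cn^2u\,\|A\|_F,\qquad \|B-Q\hat BZ^*\|_F\le Cn^2u\,\|B\|_F.
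\]
\end{enumerate}
\end{theorem}

The proof occupies the next three sections. For a positive integer $\ell$ put
\begin{gather*}
\delta=2^{-\ell},\qquad \kappa=\delta^{-3},\qquad \rho=76\cdot10^6\,\ell,\qquad m=16\rho,\\
L=44\ell,\qquad K=48L,\qquad w=(K+1)m.
\end{gather*}
Here $m$ will be the number of shifts per iteration and $w$ the largest window size. We fix the least $\ell$ such that
\begin{equation}\label{eq:ell}
\delta\le u\qquad\text{and}\qquad 200(w+1)^4\le\delta^{-1}.
\end{equation}
Then $\ell=O(\log(1/u))$ and $w=O(\ell^2)$. The constants were chosen for easy checking, and the second inequality will be used without comment to absorb constants and powers of $w$. From now on \emph{polynomial} means bounded by $\ell^{O(1)}$. A \emph{rational} number is one whose real and imaginary parts are fractions of polynomial length.

\section{Windows}\label{sec:windows}

We deflate at the top. The trailing part of the pencil that is not yet triangular is the \emph{active pair}, and indices refer to it. A \emph{window} of size $t\le w$ is its leading $(t+1)\times t$ block. The window need not be in Hessenberg form, but the entries below it are zero. The columns to its right are Hessenberg and are stored as in Section~\ref{sec:moves}. A unitary equivalence of the window extends to the whole pencil and preserves this shape. Moves at positions $j\ge t+2$ do not touch the window.

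In this section and the next, $A$, $B$, $P$, and $R$ refer to the window. We call the window \emph{proper} if $P(z)$ has rank $t$ for every $z\in\C\cup\{\infty\}$, and \emph{exact} if it is proper and has rational entries. The empty window is exact.

A nonsingular matrix $X=[x_1\cdots x_t]$ is a \emph{nodal basis}, with \emph{nodes} $z_1,\dots,z_t\in\C$, if
\begin{equation}\label{eq:nodal}
P(z_j)x_j=s_j\,g,\qquad j=1,\dots,t,
\end{equation}
for some scalars $s_j$ and one unit vector $g$. It is \emph{$\kappa$-bounded} if $\|X\|,\|X^{-1}\|\le\kappa$. The nodes play the part of Ritz values. All squares below are closed and have sides parallel to the axes, and $\Omega_0$ is the square of side $2\delta^{-10}$ centered at $0$.

\subsection*{Extending a window}

Let the window be exact, and let $z\in\Omega_0$ be a rational point at chordal distance $O(u)$ from $\sigma_{t+1}$. Round column $t+1$ to rational entries in such a way that its subdiagonal entries are $\gamma(z,1)$ with $\gamma\neq0$. This is a change of $O(u)$. The window of size $t+1$ can now lose rank only at $z$. It does so only if the top $t+1$ entries of the new column of $A-zB$ lie in the $t$-dimensional range of the old $P(z)$. In that case we add $\delta$ to a suitable one of these entries of $A$. We obtain an exact window whose last pole is exactly $z$.

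\subsection*{Deflating}

Let $x_i$, $i\in I$, be $d$ independent vectors, forming a matrix $X_I$ with range $\U$. Given points $z_i$ and vectors $r_i$, the perturbation
\begin{equation}\label{eq:pert}
\Delta A=-[\beta_{z_i}r_i]_{i\in I}\,X_I^+,\qquad \Delta B=[\bar\alpha_{z_i}r_i]_{i\in I}\,X_I^+
\end{equation}
subtracts $r_i$ from $P(z_i)x_i$, leaves $R(z_i)x_i$ unchanged, and vanishes on $\U^\perp$. Its size is at most $\|[r_i]\|_F\|X_I^+\|$.

To \emph{deflate} the $x_i$ we take $r_i=P(z_i)x_i$. By \eqref{eq:AB}, the perturbed $Ax_i$ and $Bx_i$ are both multiples of $q_i=R(z_i)x_i$. Choose unitary $Z$ and $Q$ so that $Z^*X_I$ and $Q^*[q_i]_{i\in I}$ are upper triangular. After this equivalence the first $d$ columns of both matrices are upper triangular, and $d$ eigenvalues split off. What remains is the window $Q_\perp^*(A,B)Z_\perp$ of size $t-d$, where $Q_\perp$ and $Z_\perp$ are $Q$ and $Z$ without their first $d$ columns. The same procedure applies to square pairs.

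\subsection*{Choosing the nodes}

Ordinary Ritz vectors can be arbitrarily close to dependent. The freedom in $g$ lets us avoid this.

\begin{lemma}\label{lem:nodes}
Suppose we are given an exact window of size $t\ge1$ and a set $Y$ of at most $t$ rational points. In polynomial time one can find a rational vector whose normalization $g$ has the following properties. The polynomial $\chi(z)=\det[A-zB,\;g]$ has $t$ simple roots $z_i$, none in $Y$. The solutions of $P(z_i)x_i=g$ form a nonsingular matrix $X$ with $\|X^{-1}\|_F\le\delta^{-1}$. If $f_i$ is row $i$ of $X^{-1}$, there is a row vector $v_i$ with $\|v_i\|\le\delta^{-1}$ and
\begin{equation}\label{eq:left}
v_iP(z)=[z_i,z]\,f_i\qquad\text{for all }z.
\end{equation}
\end{lemma}

\begin{proof}
Write $\chi_g(z)=\det[A-zB,\;g]=\pi(z)g$, where $\pi(z)$ is the row of signed maximal minors. Then $\pi(z)(A-zB)=0$. The Kronecker form of a proper window is a single $(t+1)\times t$ block \cite[Chap.~XII]{Gan}, whose maximal minors are $\pm1,\pm z,\dots,\pm z^t$. So $g\mapsto\chi_g$ is a bijection onto the polynomials of degree at most $t$. Let $\Phi(g)$ be the product of the discriminant of $\chi_g$, its coefficient of $z^t$, its value at $0$, and its values on $Y$. This is a nonzero polynomial in $g$ of degree at most $N=3t$.

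\emph{Finding $g$.} Let $\Gamma$ be the grid of spacing $N^{-2}$ in $[-1,1]$. Get a vector with $\Phi\ne0$ by prescribing $\chi_g$ and solving for $g$. Move its coordinates into $\Gamma$ one at a time, keeping $\Phi\neq0$, which is possible as $|\Gamma|>N$. Then, as long as changing one coordinate within $\Gamma$ at least doubles $|\Phi|$, make such a change. The nonzero values of $|\Phi|$ on $\Gamma^{t+1}$ have logarithms of polynomial size, so the process stops in polynomial time.

Let $\varphi(\xi)$ be the value of $\Phi$ when the $k$th coordinate $g_k$ of the final $g$ is replaced by $\xi$, and let $\mu=\max_{[-1,1]}|\varphi|$. Markov's inequality gives $|\varphi^{(j)}|\le N^{2j}\mu$ on $[-1,1]$. With $j=1$ it yields $\mu\le2\max_\Gamma|\varphi|\le4|\Phi(g)|$. Taylor's formula then gives, for $|\xi|<r:=1/(5N^2)$,
\[
|\Phi(g+\xi e_k)-\Phi(g)|\le4(e^{1/5}-1)|\Phi(g)|<|\Phi(g)|.
\]
So on this disc the roots $z_i(\xi)$ of $\chi_g+\xi\pi_k$ are simple, finite, nonzero, and analytic. If $z_i(\xi)$ takes some value twice, that value is a common root of $\chi_g$ and $\pi_k$, and $z_i(\xi)$ is constant. Otherwise it is univalent. By Koebe's theorem its image then contains the open disc of radius $r|z_i'(0)|/4$ about $z_i=z_i(0)$, and it omits $0$. In both cases $|\pi_k(z_i)/\chi_g'(z_i)|=|z_i'(0)|\le4|z_i|/r$. Therefore the entries of
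\[
v_i=\frac{\pi(z_i)}{\omega(z_i)^2\chi_g'(z_i)}
\]
are at most $2/r=90t^2$ in modulus. Normalizing $g$ multiplies them by at most $\sqrt{t+1}$, after which $\sum_i\|v_i\|^2\le(2\delta)^{-2}$.

\emph{The basis.} The range of $P(z_i)$ is the kernel of $\pi(z_i)$, so $x_i$ exists and is unique. Put $f_i=v_iR(z_i)$. Since $v_iP(z_i)=0$, \eqref{eq:left} follows from \eqref{eq:PR}. For $j\ne i$ we get $0=v_ig=[z_i,z_j]f_ix_j$, so $f_ix_j=0$. Differentiation gives $\pi'(z)(A-zB)=\pi(z)B$, and with \eqref{eq:AB} this yields
\[
\chi'(z_i)=\pi'(z_i)P(z_i)x_i=\frac{\pi(z_i)Bx_i}{\omega(z_i)}=\frac{\pi(z_i)R(z_i)x_i}{\omega(z_i)^2}.
\]
Thus $f_ix_i=1$. The $f_i$ are therefore the rows of $X^{-1}$, and $\|f_i\|\le2\|v_i\|$.
\end{proof}

\subsection*{Early deflation}

Apply Lemma~\ref{lem:nodes}. Since $P(z_i)x_i$ is a unit vector, a long $x_i$ is a good eigenvector. Choose a set $I$, possibly empty, such that with $\U=\spn\{x_i:i\in I\}$,
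\begin{equation}\label{eq:select}
\dist\bigl(x_i,\spn\{x_k:k\in I,\,k\ne i\}\bigr)\ge\delta^{-2}\ \ (i\in I),\qquad
\dist(x_j,\U)\le4\delta^{-2}\ \ (j\notin I).
\end{equation}
To find one, start with $I=\emptyset$. Add an index whenever its distance exceeds $3\delta^{-2}$, and drop one whenever its distance is below $\frac32\delta^{-2}$. Even if the distances are only known to one percent, each step multiplies $(\delta^2/2)^{|I|}\det(X_I^*X_I)^{1/2}$ by more than $1.3$. So the process stops, and then \eqref{eq:select} holds.

Let $d=|I|$. The rows of $X_I^+$ have norm at most $\delta^2$, so we can deflate the $x_i$, $i\in I$, with a perturbation of at most $d\delta^2\le\delta$. We call the $z_j$, $j\notin I$, the \emph{surviving} nodes.

The remaining window has the nodal basis $\tilde X=Z_\perp^*[x_j]_{j\notin I}$, with the surviving nodes. Indeed, $Z_\perp\tilde x_j-x_j\in\U$, and by \eqref{eq:AB} both $Q_\perp^*A$ and $Q_\perp^*B$ map $\U$ into the span of $Q_\perp^*g$. So every $Q_\perp^*P(z_j)Z_\perp\tilde x_j$ is a multiple of $Q_\perp^*g$. The rows $f_j$, $j\notin I$, vanish on $\U$. The matrix $F_s$ that they form therefore satisfies
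\begin{equation}\label{eq:survive}
F_s=\tilde X^{-1}Z_\perp^*,\qquad\text{with}\qquad \|\tilde X\|\le4\sqrt t\,\delta^{-2}\le\kappa/2,\quad \|\tilde X^{-1}\|\le\delta^{-1}\le\kappa/2.
\end{equation}

\subsection*{Rounding a window}

Early deflation leaves irrational entries. We round them in a way that keeps \eqref{eq:nodal} exactly true. Let $z^\circ$ denote the point of $\Omega_0$ nearest to $z$.

\begin{lemma}\label{lem:round}
Suppose a window has a $(\kappa/2)$-bounded nodal basis with nodes $z_j$. Then it is within $O(\delta)$ of an exact window that has a $\kappa$-bounded nodal basis with distinct rational nodes in $\Omega_0$, the $j$th being within $\delta^{35}$ of $z_j^\circ$. The lengths of the new entries are bounded by a fixed polynomial in $\ell$.
\end{lemma}

\begin{proof}
We have $|[z_j,z_j^\circ]|\le2\delta^{10}$. Apply \eqref{eq:pert} at the points $z_j^\circ$ with $r_j=[z_j,z_j^\circ]R(z_j)x_j$. The change is at most $\sqrt t\,\delta^4\le\delta$, and by \eqref{eq:PR} it makes $X$ a nodal basis with nodes $z_j^\circ$. Now
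\begin{equation}\label{eq:factored}
A-zB=[BX,\;g]\begin{bmatrix}D-zI\\ s^T\end{bmatrix}X^{-1},\qquad D=\diag(z_j^\circ),
\end{equation}
for some vector $s$, and $B$, $X$, $X^{-1}$, $D$, $g$, $s$ all have norm $2^{O(\ell)}$. Replace $B$, $X$, $D$, $g$, $s$ by close approximations with $O(\ell)$ binary places, and define $A$ by \eqref{eq:factored}. Choose them so that the nodes are distinct and in $\Omega_0$, the entries of $s$ are nonzero, and $[B,\;g]$ is nonsingular. The last condition is met by adding one of $t+2$ tiny multiples of the identity. Then \eqref{eq:factored} shows that the window is proper.
\end{proof}

\subsection*{Closing a window}

To restore the stored form, annihilate the last row of $B$ by a unitary transformation on the left. Then annihilate all but the last entry of the last row of $A$ by one on the right. Continue with the leading $t\times(t-1)$ block, and finally round to working precision. The columns of the window are then Hessenberg, with infinite poles.

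\subsection*{Cost and errors}

Early deflation was described in terms of exact roots, but Lemma~\ref{lem:round} needs its results to only $O(\ell)$ places. These can be computed in polynomial time, as follows. The roots of a polynomial with rational coefficients can be approximated in time polynomial in the length of the input and the number of places \cite{Pan}. The coefficients of $\pi$ form a nonsingular rational matrix, so the smallest singular value of $P(z)$ is at least $2^{-\ell^{O(1)}}$, uniformly in $z$. Hence $\|X\|\le2^{\ell^{O(1)}}$, which also bounds the number of steps in the choice of $I$ by a polynomial. Moreover $f_ix_j=v_iq_j=\delta_{ij}$ (the Kronecker symbol) and $v_ig=0$. So $X$ and $[q_1\cdots q_t,\;g]$, from which all the vectors that we orthogonalize are taken, have condition numbers $2^{\ell^{O(1)}}$. A polynomial number of bits therefore suffices for every step. By Lemma~\ref{lem:round}, the lengths do not grow from one early deflation to the next.

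The unitary transformations of a window are applied to the rest of the pencil, and to the accumulated $Q$ and $Z$, using $O(\ell)$ bits. The results are rounded to working precision. In summary, extending by up to $w$ columns, deflating and rounding, and closing each cost $n\ell^{O(1)}$ bit operations and introduce errors $O(wu)$.

\section{Where the nodes go}

Suppose we use $m$ nodes as shifts and extend the window over them. The next theorem says that the $m$ additional nodes appear close to the shifts, unless many eigenvalues deflate. It makes no reference to the way in which the new columns were produced. For a square $\Omega$, let $\theta\Omega$ be the concentric square whose side is $\theta$ times as long.

\begin{theorem}\label{thm:count}
Let a window of size $t$ have a $\kappa$-bounded nodal basis with distinct rational nodes $z_1,\dots,z_t\in\Omega_0$, and let $S$ be a set of $m$ of the indices. Suppose it is extended by any $m$ Hessenberg columns with poles $z_k$, $k\in S$, to an exact window of size $t+m\le w$ that obeys our standing norm bounds. Apply early deflation with $Y=\{z_k:k\in S\}$, and suppose that $d$ eigenvalues deflate.

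If a square $\Omega$ of side $a\ge\delta^{34}$ contains $Y$ and contains $\nu$ of the old nodes, then $1.004\,\Omega$ contains at least $\nu+\frac78m-3d$ surviving nodes.
\end{theorem}

\begin{proof}
Let $x_j$, $s_j$, $g$ be the old data in \eqref{eq:nodal}, with the vectors padded by zeros. Then \eqref{eq:nodal} holds in the extended window, and $|s_j|\le2\kappa$. Let $z_i'$, $x_i'$, $g'$, $f_i$, $v_i$ be the data of Lemma~\ref{lem:nodes} for the extended window. Define matrices with $t+m$ rows by
\[
M_{ij}=f_ix_j\quad(z_j\in\Omega),\qquad C_{ik}=\frac1{[z_i',z_k]}\quad(k\in S).
\]
Then $\|M\|_F\le\delta^{-4}$, and \eqref{eq:left} gives
\begin{equation}\label{eq:cauchy}
[z_i',z_j]\,M_{ij}=(v_ig)\,s_j,\qquad |v_ig|\le\delta^{-1}.
\end{equation}
Divide the rows into three groups: the deflated set $I$, the \emph{near} survivors in $1.004\,\Omega$, and the \emph{far} survivors outside it. Let $\nu'$ be the number of near rows.

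\emph{Step 1: $C^TM=0$.} Let $k\in S$, and let $z_k$ be the pole of column $e>t$. The last $t+m+1-e$ rows of $P(z_k)$ vanish outside the last $t+m-e$ columns. So $P(z_k)$ has a left null vector $y\neq0$ supported on these rows, and $yR(z_k)$ is zero in its first $t$ entries. By properness $y$ is a multiple of $\pi(z_k)$, and $yg'\ne0$ because $z_k\in Y$. By \eqref{eq:PR},
\[
yg'=yP(z_i')x_i'=[z_k,z_i']\,yR(z_k)x_i'.
\]
Since $x_j=\sum_iM_{ij}x_i'$, we conclude that $0=yR(z_k)x_j=-(yg')\sum_iC_{ik}M_{ij}$.

\emph{Step 2: the far rows.} Every far node is at distance at least $a/500$ from $\Omega$. Divide $\Omega$ into $10^6$ equal subsquares, and assign each column of $M$ to one that contains its node. If column $j$ belongs to the subsquare with center $\zeta$ and row $i$ is far, then $\theta=(z_j-\zeta)/(z_i'-\zeta)$ satisfies $|\theta|\le1/2$. By \eqref{eq:cauchy},
\[
M_{ij}\,(1-\theta^{76\ell})=(v_ig)\,\omega(z_i')\,s_j\,\omega(z_j)\sum_{b=0}^{76\ell-1}\frac{(z_j-\zeta)^b}{(z_i'-\zeta)^{b+1}}.
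\]
For each subsquare the right-hand side defines a matrix of rank at most $76\ell$. Thus
\begin{equation}\label{eq:lowrank}
M_\far=M_0+E,\qquad \operatorname{rank}M_0\le\rho,\qquad \|E\|\le\delta^{76}\|M\|_F\le\delta^{72}.
\end{equation}
Also $\omega(z_k)\le2\delta^{-10}$ and $\omega(z_i')\le\omega(z_k)+|z_i'-z_k|$. So the entries of $C_\far$ are at most $2\delta^{-10}(1+1000\,\delta^{-44})$ in modulus, and $\|C_\far\|\le\delta^{-55}$.

\emph{Step 3: the near rows.} Let $\V$ be the space of all $c\in\C^\nu$ such that $M_0c=0$ and $x=\sum_jc_jx_j$ is orthogonal to the deflated space $\U$. Its codimension is at most $d+\rho$. For $c\in\V$, \eqref{eq:survive} gives $\|F_sx\|\ge\|x\|/\kappa\ge\delta^6\|c\|$. Since $F_sx$ consists of $M_\near c$ and $M_\far c$, it follows from \eqref{eq:lowrank} that
\begin{equation}\label{eq:V}
\|M_\far c\|\le\delta^{72}\|c\|,\qquad \|M_\near c\|\ge\tfrac12\delta^6\|c\|\qquad(c\in\V).
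\end{equation}
Let $\V_1=\{c\in\V:M_Ic=0\}$, and let $\V_2$ consist of the vectors of $\V$ supported on $S$. Then $\dim\V_1\ge\nu-2d-\rho$ and $\dim\V_2\ge m-d-\rho$.

For $c\in\V_1$, Step~1 and \eqref{eq:V} give
\[
\|C_\near^TM_\near c\|=\|C_\far^TM_\far c\|\le\delta^{17}\|c\|\le2\delta^{11}\|M_\near c\|.
\]
The subspace $M_\near\V_1$ of $\C^{\nu'}$ has the same dimension as $\V_1$. Hence $C_\near$ has at most $\nu'-\dim\V_1$ singular values larger than $2\delta^{11}$.

On the other hand, by \eqref{eq:cauchy} the columns $S$ of $M_\near$ form the matrix $\diag(v_ig)\,C_\near\diag(s_k)$. By \eqref{eq:V} it has at least $\dim\V_2$ singular values that are at least $\frac12\delta^6$. The diagonal factors have norms at most $\delta^{-1}$ and $2\delta^{-3}$. So $C_\near$ has at least $\dim\V_2$ singular values that are at least $\frac14\delta^{10}>2\delta^{11}$. Comparing the two counts, we get
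\[
\nu'\ge\dim\V_1+\dim\V_2\ge\nu+m-3d-2\rho=\nu+\tfrac78m-3d.\qedhere
\]
\end{proof}

\section{Assembling the algorithm}

By Theorem~\ref{thm:count}, shifts that do not pay for themselves in deflations increase the number of nodes in every square around them. When a square becomes crowded we move into one of its quadrants, and when deflations empty it we fall back on its parent.

We reduce $(A,B)$ to Hessenberg-triangular form by rotations \cite{MS} and store it as in Section~\ref{sec:moves}. As long as the active pair has order greater than $w+1$, we repeat the following \emph{cycle}. It maintains nested squares $\Omega_1\supseteq\dots\supseteq\Omega_J$ and a counter $h$. We write $h_i=h-6m(i-1)$.

\begin{enumerate}
\item Extend the empty window over $m$ columns, apply early deflation with $Y=\emptyset$, and round. If anything deflated, go to step~4. Otherwise set $h=m$, $J=1$, and $\Omega_1=\Omega_0$.
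\item Repeat the following $K$ times.
\begin{enumerate}
\item Let $t$ be the size of the window. Choose any $m$ nodes in $\Omega_J$, and use their values, rounded to working precision, as shifts. For $k=1,\dots,m$, introduce the $k$th shift at the bottom by a move of type I, and bring it up to position $t+k$ by moves of type II.
\item Extend the window over these $m$ columns, making their poles exactly the chosen nodes. Apply early deflation with these nodes as $Y$, and round. Let $d$ be the number of eigenvalues deflated.
\item Replace each $\Omega_i$, $1\le i\le J$, by $1.005\,\Omega_i$, and $h$ by $h+\frac78m-3d$. If $h<m$, go to step~4.
\item Let $J'$ be the largest $i\le L$ with $h_i\ge m$. If $J'>J$, let $\Omega_{J+1}$ be a quadrant of $\Omega_J$ with the most nodes. Set $J=J'$.
\end{enumerate}
\item If $J=L$ and $\Omega_L$ contains $\nu$ nodes, deflate $\nu-1$ eigenvalues as described below.
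\item Close the window.
\end{enumerate}

Step 2(b) is legitimate because the moves do not alter the poles. Each shift arrives exactly as it was introduced, and so it is within chordal distance $O(u)$ of its node. This is the only property of the computed moves that the convergence argument needs, apart from the norm bounds. A cycle takes at most $(K+1)m=w$ columns into the window, so the required positions exist.

Enlarging nested squares by a common factor keeps them nested. Since $1.005^K\le2^{L/2}$, the side of $\Omega_i$ is always between $2^{2-i}\delta^{-10}$ and $2^{2-i+L/2}\delta^{-10}$. Thus every square has side at least $\delta^{34}$, and $\Omega_L$ has side at most $\delta^{11}$.

We can now describe step~3. Let $\zeta$ be the center of $\Omega_L$. By \eqref{eq:PR} and \eqref{eq:nodal}, for $z_j\in\Omega_L$ we have $P(\zeta)x_j=s_j'g+r_j$ with $\|r_j\|\le2\delta^{11}\kappa$. Among the combinations $\sum c_jx_j$ of these $\nu$ vectors with $\sum c_js_j'=0$ we can choose $\nu-1$ orthonormal ones. For each of them $\|c\|\le\kappa$, so $\|P(\zeta)x\|\le2\sqrt w\,\delta^5$. Deflating them at the point $\zeta$ is a perturbation of at most $2w\delta^5\le\delta$.

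\begin{lemma}\label{lem:cycle}
Every cycle deflates at least one eigenvalue, and it uses at most four shifts per eigenvalue deflated.
\end{lemma}

\begin{proof}
We first show that $\Omega_i$ contains at least $h_i$ nodes, for $1\le i\le J$, on entry to step~2 and after each execution of step~2(d). This is clear on entry. In step~2(b), Theorem~\ref{thm:count} applies to every $\Omega_i$, as they all contain the chosen nodes. So $1.004\,\Omega_i$ contains at least $h_i+\frac78m-3d$ survivors. This square meets $\Omega_0$, so the map $z\mapsto z^\circ$, which clips the real and imaginary parts, takes it into itself. The further displacement of $\delta^{35}$ in Lemma~\ref{lem:round} leaves the nodes in $1.005\,\Omega_i$. This proves the claim for the existing squares. The counter increases by less than $m$, so if $J'>J$, then $J'=J+1$ and $h_{J+1}<2m$. In that case $h_J=h_{J+1}+6m\ge4h_{J+1}$, and the chosen quadrant contains at least $h_{J+1}$ nodes.

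A cycle that leaves from step~1 deflates something and uses no shifts. Otherwise let $d_2$ and $d_3$ be the total numbers deflated in steps~2 and~3. If the cycle leaves from step~2(c) after $k$ iterations, then $h<m$ says that $\frac78km<3d_2$. So $km<4d_2$.

Suppose finally that all $K$ iterations are completed, so that $h=m+\frac78Km-3d_2$. We have $d_3\ge h-6mL$. Indeed, if $J=L$ then $d_3\ge h_L-1$, and if $J<L$ then $h_L<m$ and the right-hand side is negative. Since $6L=K/8$,
\[
3(d_2+d_3)\ge3d_2+h-6mL\ge\tfrac34Km,
\]
and so $Km\le4(d_2+d_3)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

When the active pair has order at most $w+1$, we finish it in multiple precision, one eigenvalue at a time. Change it by $O(\delta)$ to a rational pair with $B$ nonsingular, and compute a rational $\zeta$ within $\delta^2$ of a root of $\det(A-zB)$. Take a null vector of $A-\zeta B$ if there is one, and otherwise a longest column of its inverse. After normalization this vector satisfies $\|P(\zeta)x\|\le2\sqrt{w+1}\,\delta^2\le\delta$, and we deflate it. Each such step costs $n\ell^{O(1)}$ bit operations and introduces errors $O(nu)$, counting the rounding of $Q$ and $Z$.

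By Lemma~\ref{lem:cycle} there are at most $n$ cycles and $4n$ shifts. Each shift takes at most $n$ moves, and each move costs $O(n)$ flops. This proves (i). There are at most $4n/m$ iterations of step~2, hence $O(n)$ operations on windows in all. Each costs $n\ell^{O(1)}$ bit operations, which proves (ii).

Every step of the algorithm is an exact unitary equivalence combined with a perturbation. The initial reduction consists of $O(n^2)$ rotations, each contributing $O(u)$ \cite[Chap.~19]{Hig}. Each of the moves contributes $O(u)$ by Lemma~\ref{lem:move}, whose proof involves only the rows and columns that the move touches. Each of the $O(n)$ operations on windows contributes $O(wu)$, and $w<n$ whenever a window is opened. The same bounds hold for the errors in the accumulated $Q$ and $Z$. The total is $O(n^2u)$. It is below $1/4$ if $c$ is small enough, which justifies the standing norm bounds by induction. Undoing the separate scalings of $A$ and $B$ gives (iii). \qed

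\begin{remark}
Lemma~\ref{lem:cycle} also shows that the first $k$ eigenvalues deflate after at most $4k+w$ shifts, whatever the value of $n$.
\end{remark}

\section{Connections to earlier work}

\subsection*{Transmission of shifts}
The two types of moves are due to Camps, Meerbergen, and Vandebril \cite{CMV}, building on Berljafa and G\"uttel \cite{BG}. The latter paper also contains the correspondence between starting vectors and sets of poles that lies behind our nodes. Stable swaps were given by Van Dooren \cite{VD} and in \cite{CMVW}. Watkins \cite{Wat} showed that roundoff can blur shifts on their way through a matrix and so spoil convergence. Lemma~\ref{lem:move} rules this out for our moves.

\subsection*{Early deflation and the tools used here}
Aggressive early deflation was introduced by Braman, Byers, and Mathias \cite{BBM} and adapted to pole swapping in \cite{SCMV}. Kressner \cite{Kre} interpreted it as the extraction of Ritz vectors and derived convergence bounds. Our version differs in the choice of $g$ and in the selection rule \eqref{eq:select}, which follows the volume argument of Gu and Eisenstat \cite{GE}. The combination of a growing discriminant with Koebe's theorem, used in Lemma~\ref{lem:nodes}, appears in Colbrook's deterministic regularization \cite{Col1}. There it selects a perturbation of the matrix, whereas we select a vector and leave the window unchanged. The estimate \eqref{eq:lowrank} is an elementary case of the decay of singular values of Cauchy-like matrices \cite{BT}. The influence of poles on the location of rational Ritz values was studied asymptotically, for Hermitian matrices, in \cite{BGV}. The nested squares recall Weyl's quadtree method for the roots of a polynomial.

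\subsection*{Other algorithms with guarantees}
If one counts exact arithmetic operations, the eigenvalues of a matrix can be approximated in essentially cubic time by algebraic methods \cite{PC}. Fast matrix multiplication gives smaller exponents for randomized methods, both for matrices with polylogarithmic precision \cite{BGKS} and for pencils in exact arithmetic \cite{DDS}. Theorem~\ref{thm:main} does not compete with those exponents. It concerns an iteration of QZ type whose cubic work is done in working precision.

\section{Conclusions}

We have extended the convergence theory of pole swapping to floating-point arithmetic. With the poles stored explicitly, any sequence of computed moves performs rational subspace iteration on nearby pencils with exactly the intended shifts and poles. With early deflation in a multiple-precision window, at most $4n$ shifts triangularize any pencil with backward error $O(n^2u)$. The window required by our proof is far too large for practical use. It remains open whether a window of moderate size, handled in working precision, gives the same guarantee.

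\end{document}
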